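# Deciding the Polyhedrality of Closures for Mixed-Integer Convex Semialgebraic Families of Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu showed that a full-dimensional cutting-plane closure is polyhedral exactly when the closed cone of its cuts has finitely many extreme rays. We replace this count by an obstruction made of two vectors, valid for every non-empty closure. We then prove that polyhedrality is decidable whenever the cuts are given by finitely many mixed-integer convex semialgebraic systems with real algebraic data. The algorithm computes the closure when it is a polyhedron, and decides whether finitely many of the cuts define it. It applies to the Chvátal-Gomory closure and the mixed-integer hull of any convex semialgebraic set with such data, including unbounded irrational polyhedra and spectrahedra. Without convexity the problem is undecidable.

**Keywords:** Closure · Polyhedral · Decidability · Cutting-planes.

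## 1 Introduction

A rule for generating cutting-planes usually produces infinitely many inequalities. Their joint strength is captured by the set of points that satisfy all of them, and a basic question is whether this set has a finite linear description.

**Definition 1.** The *closure* of a family of cuts $A\subseteq\mathbb R^{n+1}$ is
$$\mathcal F(A):=\{x\in\mathbb R^n\mid \alpha x\le\beta\ \text{ for all }(\alpha,\beta)\in A\}.$$
It is *finitely generated* if $\mathcal F(A)=\mathcal F(A')$ for some finite $A'\subseteq A$.

We put $d:=n+1$ and $e:=(0,\dots,0,1)$. Adding $e$ to $A$ does not change the closure. Throughout,
$$K:=\operatorname{cl}\operatorname{cone}A,\qquad L:=\operatorname{lin}K=K\cap(-K),\qquad K^\circ:=\{\xi\mid a\xi\le0\ \text{ for all }a\in A\},$$
with $\operatorname{cone}\emptyset=\{0\}$. Note that $L=(K^\circ)^\perp$.

Zhu [22, Theorem 1] proved that, for $e\in A$, a full-dimensional $\mathcal F(A)$ is polyhedral if and only if $K$ has finitely many extreme rays. The underlying duality belongs to semi-infinite linear programming [10]. The theorem gives no way to tell whether the number of rays is finite, so each application needs a separate argument. Is there one procedure that settles the question for a broad class of closures? We show that there is.

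The first ingredient is a finite witness for non-polyhedrality. For a linear subspace $M\subseteq\mathbb R^d$, let $\pi_M$ be the orthogonal projection onto $M^\perp$. The *limit cuts modulo $M$* form the compact set
$$\Lambda_M:=\operatorname{cl}\{\pi_Ma/\|\pi_Ma\|\mid a\in A\setminus M\}.$$

**Definition 2.** Vectors $\xi,\eta\in L^\perp$ form a *grazing pair* for $A$ if:

- (G1) $a\xi\le0$ for every $a\in A$;
- (G2) $\rho\eta\le0$ for every $\rho\in\Lambda_L$ with $\rho\xi=0$;
- (G3) for every $t\in\mathbb R$, some $a\in A$ satisfies $a(\eta+t\xi)>0$.

For example, let $\xi=(x,-1)$ and $\eta=(y,0)$. Then $x$ lies in the closure and the direction $y$ leaves it immediately, although no limit cut that is tight at $x$ forbids this direction.

**Theorem 1.** *Let $A\subseteq\mathbb R^{n+1}$ contain $e$, and let $\mathcal F(A)$ be non-empty. The following are equivalent:*

1. *$\mathcal F(A)$ is polyhedral;*
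2. *$K\cap L^\perp$ has finitely many extreme rays;*
3. *$A$ has no grazing pair.*

For $L=\{0\}$, the equivalence of 1 and 2 is Zhu's theorem. Condition 3 rests on a classical property of polyhedral cones [12, 16, 20]. Its advantage is that it can be tested for the following families, a semialgebraic version of the representable sets of Lubin, Vielma and Zadik [14].

**Definition 3.** A *mixed-integer convex model* of $A\subseteq\mathbb R^d$ over a field $\mathbb D\subseteq\mathbb R$ is a representation
$$A=\bigcup_{i=1}^N\{a\in\mathbb R^d\mid (a,z)\in Q_i\ \text{ for some }z\in\mathbb Z^{m_i}\},$$
where each $Q_i\subseteq\mathbb R^{d+m_i}$ is convex and semialgebraic with coefficients in $\mathbb D$. The sets $Q_i$ need not be closed or bounded.

Our main case is the field $\mathbb D$ of real algebraic numbers. More generally, $\mathbb D$ will be the field of reals algebraic over $\mathbb Q(\omega)$, where $\omega$ is a finite, possibly empty, tuple of algebraically independent reals. Every finite list of reals lies in such a field. An element of $\mathbb D$ is given by a polynomial over $\mathbb Q(\omega)$ and an isolating interval. If $\omega$ is non-empty, algorithms have an oracle for rational approximations of $\omega$.

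The main result of this paper is the following.

**Theorem 2.** *There is an algorithm which, given a mixed-integer convex model over $\mathbb D$ of a family of cuts $A$, determines which of the following holds:*

1. *$\mathcal F(A)$ is finitely generated;*
2. *$\mathcal F(A)$ is polyhedral but not finitely generated;*
3. *$\mathcal F(A)$ is not polyhedral.*

*In cases 1 and 2 it returns a finite linear description of $\mathcal F(A)$ with coefficients in $\mathbb D$. In case 3 it returns the affine hull of $\mathcal F(A)$ and a grazing pair for $A\cup\{e\}$ with coordinates in $\mathbb D$.*

Nothing is assumed about the dimension or the recession cone of the closure. The closest algorithmic result we know is that of Khachiyan and Porkolab [11], who decide integer feasibility for convex semialgebraic sets. It tests whether one given point lies in $\mathcal F(A)$, whereas polyhedrality depends on how infinitely many cuts accumulate.

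Our first application is the Chvátal-Gomory (CG) closure
$$S^{CG}:=\{x\mid cx\le\lfloor\sigma_S(c)\rfloor\ \text{ for all }c\in\mathbb Z^n\text{ with }\sigma_S(c)<\infty\},\qquad \sigma_S(c):=\sup_{x\in S}cx.$$
It is a rational polyhedron when $S$ is a rational polyhedron [19], a polytope [8] or a compact convex set [3, 5]. Zhu gave sufficient conditions for some unbounded irrational polyhedra [22]. Later work [23] treats sums of a compact convex set and a closed convex cone, and ties *rational* polyhedrality of the closure to rationality of the recession cone. These results do not distinguish irrational polyhedral closures from non-polyhedral ones, and we show that both occur. A spectrahedron with a non-polyhedral closure appears in [6].

Our second application is the mixed-integer hull. For pure integer hulls, Dey and Morán [7] give a sufficient condition for polyhedrality, which is necessary under an additional hypothesis. They also give an algorithm for closedness of the hulls of certain conic mixed-integer sets [17].

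**Theorem 3.** *Let $S\subseteq\mathbb R^n$ be a non-empty convex semialgebraic set with coefficients in $\mathbb D$, and let $X=S\cap(\mathbb Z^{n_1}\times\mathbb R^{n-n_1})$. For each of $S^{CG}$, $\operatorname{cl}\operatorname{conv}X$ and $\operatorname{conv}X$, one can decide whether it is a polyhedron and, if so, compute a description over $\mathbb D$.*

Theorem 1 can also be applied by hand, for arbitrary real data.

**Theorem 4.** *Let $P$ be a pointed polyhedron such that $P^{CG}$ is full-dimensional. If an unbounded edge of $P$ contains no integer point but has distance zero from $\mathbb Z^n$, then $P^{CG}$ is not polyhedral.*

Sect. 2 proves Theorem 1, and Sect. 3 proves Theorem 2. Sect. 4 contains the proofs of Theorems 3 and 4 and two examples.

## 2 An Equivalent Condition in Terms of Limit Cuts

We begin with the standard correspondence between a closure and its cone; see [10, 22].

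**Lemma 1.** *Let $e\in A$.*

1. *$\mathcal F(A)=\emptyset$ if and only if $e\in L$. In that case $\mathcal F(A)$ is finitely generated if and only if $-e\in\operatorname{cone}A$.*
2. *If $\mathcal F(A)\neq\emptyset$, then $K$ consists of its valid inequalities and $L$ of its valid equations. It is polyhedral if and only if $K$ is. It is finitely generated if and only if $K$ is polyhedral and equals $\operatorname{cone}A$.*

*Proof.* We have $\mathcal F(A)=\{x\mid(x,-1)\in K^\circ\}$, and $\xi_d\le0$ on $K^\circ$. So the closure is empty exactly when $K^\circ\subseteq e^\perp$, that is, when $e\in L$.

If $x\in\mathcal F(A)$, each $\xi\in K^\circ$ is the limit of $\xi+\varepsilon(x,-1)$ as $\varepsilon\downarrow0$. Hence $K^\circ=\operatorname{cl}\operatorname{cone}(\mathcal F(A)\times\{-1\})$, and taking polars describes $K$ and $L$. Polyhedrality is preserved by polars, affine sections and closed conical hulls [18, §19]. Both statements on finite generation follow from Farkas' lemma for finite systems. □

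In the next two subsections, $A\subseteq\mathbb R^d$ is arbitrary unless stated otherwise.

### 2.1 Recovering the Cone from Limit Cuts

The space $L$ can be built from limit cuts by a form of facial reduction [2]. Call $u^1,\dots,u^k$, with $k\ge0$, a *reducing sequence* if
$$u^i\in\Lambda_{M_{i-1}}\quad\text{and}\quad -u^i\in\operatorname{cone}\Lambda_{M_{i-1}}\qquad(i=1,\dots,k),$$
where $M_i:=\operatorname{span}\{u^1,\dots,u^i\}$ and $M_0=\{0\}$. Such a sequence is orthonormal, so $k\le d$.

**Lemma 2.** *Every reducing sequence lies in $L$, and one that cannot be extended spans $L$. Moreover, $K=L+\operatorname{cone}\Lambda_L$.*

*Proof.* If $M\subseteq L$, then $\pi_Ma\in a+M\subseteq K$ for $a\in A$, so $\Lambda_M\subseteq K$. By induction, $\pm u^i\in K$ for all $i$.

Suppose the sequence cannot be extended, and put $M=M_k$. Then the compact set $\operatorname{conv}\Lambda_M$ does not contain $0$. Thus $\operatorname{cone}\Lambda_M$ is a closed pointed cone in $M^\perp$, and $M+\operatorname{cone}\Lambda_M$ is a closed convex cone with lineality space $M$. This cone contains $A$ and is contained in $K$. So it equals $K$, and $M=L$. □

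In particular, every extreme ray of $K\cap L^\perp$ is spanned by a limit cut, which extends [22, Lemma 6].

### 2.2 Grazing Pairs

The next fact goes back to work of Mirkil [16], Klee [12], and Waksman and Epelman [20]. We include a proof.

**Lemma 3.** *A closed convex cone $C\subseteq\mathbb R^d$ is polyhedral if and only if $C+\mathbb R\xi$ is closed for every $\xi\in C$.*

*Proof.* Necessity is clear. For sufficiency we use induction on $d-\dim\operatorname{lin}C$. Let $\Sigma$ be the compact set of unit vectors in $C\cap(\operatorname{lin}C)^\perp$. Then $C=\operatorname{lin}C+\operatorname{cone}\Sigma$, so we may assume $\Sigma\ne\emptyset$.

Fix $\xi\in\Sigma$. The closed cone $C_\xi:=C+\mathbb R\xi$ has a larger lineality space than $C$. It inherits the hypothesis, because
$$C_\xi+\mathbb R(c+\mu\xi)=C+\mathbb R\xi+\mathbb Rc=C+\mathbb R(\xi+c)\qquad(c\in C,\ \mu\in\mathbb R).$$
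By induction, $C_\xi=\mathbb R\xi+\operatorname{cone}G$ for a finite $G\subseteq C$.

By Carathéodory's theorem, each $v\in C_\xi$ is a conical combination of linearly independent members of $G\cup\{\pm\xi\}$. So there is $\kappa>0$ such that each $v\in C_\xi$ can be written as $\mu\xi+g$ with $g\in\operatorname{cone}G$ and $|\mu|\le\kappa\|v\|$. Taking $v=c-\xi$ shows that every $c\in C$ with $\|c-\xi\|<1/\kappa$ lies in $\operatorname{cone}(G\cup\{\xi\})$. Finitely many such neighborhoods cover $\Sigma$, so $C$ is polyhedral. □

**Proposition 1.** *$K$ is polyhedral if and only if $A$ has no grazing pair.*

*Proof.* Condition (G1) says $\xi\in K^\circ$, which implies $\xi\in L^\perp$. For such $\xi$, Lemma 2 gives
$$(K^\circ+\mathbb R\xi)^\circ=K\cap\xi^\perp=L+\operatorname{cone}(\Lambda_L\cap\xi^\perp).$$
So $\eta\in L^\perp$ and (G2) together say that $\eta\in\operatorname{cl}(K^\circ+\mathbb R\xi)$. Condition (G3) says that $\eta\notin K^\circ+\mathbb R\xi$. Now apply Lemma 3 to $K^\circ$. □

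*Proof (of Theorem 1).* We have $K=L+(K\cap L^\perp)$, and the closed pointed cone $K\cap L^\perp$ is generated by its extreme rays. So condition 2 is equivalent to polyhedrality of $K$. Lemma 1 and Proposition 1 give the rest. □

## 3 Closures with a Mixed-Integer Convex Model

A set, map or property is called *definable* if it is semialgebraic with coefficients in $\mathbb D$. We use two standard algorithmic facts.

First, arithmetic, sign determination and quantifier elimination over $\mathbb D$ are effective [1]. The oracle suffices for signs because no non-zero rational polynomial vanishes at $\omega$. In particular, anything described by a first-order formula over the reals with constants in $\mathbb D$ is definable.

Second, the rational linear relations among finitely many elements of $\mathbb D$ can be computed. One expresses the elements in a basis of a common finite extension of $\mathbb Q(\omega)$, which is effective [9, Ch. 19]. One then clears denominators and compares the coefficients of the monomials in $\omega$.

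### 3.1 Outline of the Proof

The algorithm searches simultaneously for a finite description of $K$ and for a grazing pair. We must be able to check each candidate, and we must know that candidates over the countable field $\mathbb D$ suffice. Ordinary approximation does not give the latter, because integer feasibility is sensitive to rational linear relations. We therefore use approximations that preserve those relations.

**Definition 4.** A sequence $(p^j)$ in $\mathbb R^k$ *imitates* $p\in\mathbb R^k$ if:

- (I1) every definable set containing $p$ contains $p^j$ for all large $j$;
- (I2) for every definable $f:\mathbb R^k\to\mathbb R^N$ and all large $j$,
$$\{c\in\mathbb Q^N\mid cf(p^j)=0\}=\{c\in\mathbb Q^N\mid cf(p)=0\}.$$

A property $\Psi$ of points of $\mathbb R^k$ is *tame* if it is decidable on $\mathbb D^k$ and, whenever $(p^j)$ imitates $p$, we have $\Psi(p^j)\Leftrightarrow\Psi(p)$ for all large $j$.

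Definable properties are tame, and so are finite Boolean combinations of tame properties. The two main steps are the following.

**Proposition 2.** *Every $p\in\mathbb R^k$ is imitated by a sequence in $\mathbb D^k$. Hence a tame property that holds at some real point holds at some point of $\mathbb D^k$.*

**Proposition 3.** *Let $Z(p,s,t)\subseteq\mathbb R^m$, for $p\in\mathbb R^k$ and $s,t\ge1$, be a definable family of convex sets, non-decreasing in $s$ and non-increasing in $t$. Then*
$$\Phi(p):\qquad \exists s\ \forall t\quad Z(p,s,t)\cap\mathbb Z^m\neq\emptyset$$
*is tame. The decision procedure is uniform in the formula defining $Z$.*

In Sect. 3.4 we express every test on a candidate in this form.

### 3.2 The First Step

*Proof (of Proposition 2).* Let $\tau\in\mathbb R^h$ be a maximal tuple of coordinates of $p$ that is algebraically independent over $\mathbb D$. If $h=0$, then $p\in\mathbb D^k$ and the constant sequence works. Assume $h\ge1$.

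Each coordinate of $p$ is a real root of a non-zero polynomial with coefficients in $\mathbb D[\tau]$. Selecting these roots by their position gives a definable map $\varphi:\mathbb R^h\to\mathbb R^k$ with $\varphi(\tau)=p$ and $\varphi(\mathbb D^h)\subseteq\mathbb D^k$. We use the value $0$ where a selection is undefined. No non-zero polynomial over $\mathbb D$ vanishes at $\tau$, so every definable set containing $\tau$ is a neighborhood of $\tau$.

**Claim.** There are $\tau^j\in\mathbb D^h$ with $\tau^j\to\tau$ such that no non-zero polynomial over $\mathbb Q(\omega)$ of degree at most $j$ vanishes at $\tau^j$.

*Proof of Claim.* Put
$$\theta_j:=2^{1/(j+1)^h},\qquad \psi_j(T):=(T,T^{j+1},\dots,T^{(j+1)^{h-1}}).$$
Choose $q^j\in\mathbb Q^h$ so that $\tau^j:=q^j+\psi_j(\theta_j)$ tends to $\tau$. If $G\neq0$ has degree at most $j$, then $G(q^j+\psi_j(T))$ is non-zero, by uniqueness of expansions in base $j+1$. Its degree is less than $(j+1)^h$. By Eisenstein's criterion, $\theta_j$ has degree $(j+1)^h$ over $\mathbb Q$, and hence over the purely transcendental extension $\mathbb Q(\omega)$. So $G(\tau^j)\ne0$. ⋄

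Put $p^j:=\varphi(\tau^j)$. Taking preimages under $\varphi$ proves (I1).

For (I2), let $g:=f\circ\varphi$. Applying (I1) to a basis of the rational relations of $g(\tau)$ shows that they all persist at $\tau^j$ for large $j$. It remains to show that a maximal $\mathbb Q$-independent subtuple stays independent. We may thus assume that $g_1(\tau),\dots,g_N(\tau)$ are linearly independent over $\mathbb Q$.

Since $g$ is definable, these numbers are algebraic over $\mathbb Q(\omega,\tau)$. Let $\sigma$ range over the embeddings of $\mathbb Q(\omega,\tau,g(\tau))$ into $\mathbb C$ that fix $\mathbb Q(\omega,\tau)$. The polynomial
$$\prod_\sigma\Big(T-\sum_{i=1}^NC_i\,\sigma(g_i(\tau))\Big)$$
has coefficients in $\mathbb Q(\omega,\tau)$. After clearing denominators it becomes $\chi(\tau,C,T)$, for some $\chi\in\mathbb Q(\omega)[X,C,T]$. The definable statement
$$\chi\big(X,c,\,c\,g(X)\big)=0\quad\text{for all }c\in\mathbb R^N \tag{1}$$
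holds at $X=\tau$, and hence at $X=\tau^j$ for large $j$.

Let $0\neq c\in\mathbb Q^N$. Then $\chi(\tau,c,0)$ is a non-zero multiple of $\prod_\sigma\sigma(c\,g(\tau))\neq0$. So $\chi(X,c,0)$ is a non-zero polynomial over $\mathbb Q(\omega)$ of degree at most $\deg\chi$. By the Claim it does not vanish at $\tau^j$ when $j\ge\deg\chi$. Now (1) gives $c\,g(\tau^j)\neq0$. The threshold for $j$ does not depend on $c$, which proves (I2). □

**Lemma 4.** *Let $E(p)\subseteq\mathbb R^m$ be a definable family of affine subspaces, possibly empty. Then $E(p)\cap\mathbb Q^m$ can be computed for $p\in\mathbb D^k$. If $(p^j)$ imitates $p$, then $E(p^j)\cap\mathbb Q^m=E(p)\cap\mathbb Q^m$ for large $j$.*

*Proof.* Let $\Pi(p)$ be the matrix of the orthogonal projection onto $(E(p)\times\{1\})^\perp$. It is definable, and $z\in E(p)$ exactly when $\Pi(p)(z,1)=0$. So $E(p)\cap\mathbb Q^m$ is determined by the rational relations among the entries of each row of $\Pi(p)$. □

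### 3.3 The Second Step

We reduce the number of integer variables by branching on hyperplanes, following Lenstra [13] and Khachiyan and Porkolab [11]. The distinction between finite and infinite lattice width is also used by Xu, Wei and Yu [21] to study compact representable sets. Here one finite list of hyperplanes has to serve a whole two-parameter family.

Khinchin's flatness theorem [4, Ch. 9] states that a convex body in $\mathbb R^h$ with no interior integer point has $\max wy-\min wy\le f(h)$ for some non-zero $w\in\mathbb Z^h$, where $f(h)$ depends only on $h$. We need a well-known consequence.

**Lemma 5.** *Let $h\ge1$, and let $Y\subseteq\mathbb R^h$ be convex with non-empty interior and no interior integer point. Then $|wy|$ is bounded on $Y$ for some non-zero $w\in\mathbb Z^h$.*

*Proof.* Apply the flatness theorem to the intersections of $\operatorname{cl}Y$ with larger and larger concentric balls. These bodies contain a common small ball, so the resulting vectors $w$ are bounded. One of them therefore occurs for arbitrarily large radii. □

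*Proof (of Proposition 3).* We use induction on $m$. For $m=0$, the property $\Phi$ is definable.

Let $m\ge1$. For a rational hyperplane $H$, let $\Phi_H$ be the same property for the family $Z\cap H$. Clearly $\Phi_H$ implies $\Phi$. Either $H$ has no integer point, or we can compute an affine bijection $\mathbb R^{m-1}\to H$ that maps $\mathbb Z^{m-1}$ onto $H\cap\mathbb Z^m$. So each $\Phi_H$ is tame by induction.

Fix $p\in\mathbb R^k$ and omit it from the notation. Let $B(s,t)$ be the linear space of all $w\in\mathbb R^m$ for which $|wz|$ is bounded on $Z(s,t)$. Define
$$E:=\bigcup_s\bigcap_t\operatorname{aff}Z(s,t),\qquad B:=\bigcap_s\bigcup_tB(s,t).$$
Both depend definably on $p$. Monotone families of affine subspaces are eventually constant. Hence there is $s_0$ such that
$$\operatorname{aff}Z(s,t)=E\ \text{ and }\ B(s,t)=B \tag{2}$$
whenever $s\ge s_0$ and $t$ is large enough in terms of $s$. By monotonicity, we may always take $s\ge s_0$ in $\Phi$.

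**Case 1: $E\neq\mathbb R^m$.** Choose a rational hyperplane $H\supseteq E\cap\mathbb Q^m$. By (2), $\Phi\Leftrightarrow\Phi_H$.

**Case 2: $E=\mathbb R^m$.** A basis of the lattice $B\cap\mathbb Z^m$ extends to a basis of $\mathbb Z^m$. After a unimodular change of coordinates, we may write $z=(y,z')\in\mathbb R^h\times\mathbb R^{m-h}$ with
$$B\cap\mathbb Z^m=\mathbb Z^h\times\{0\}. \tag{3}$$
Let $Y(s,t)$ be the projection of $Z(s,t)$ onto $y$, and put $Y:=\bigcup_s\bigcap_tY(s,t)$. The set $Y$ is convex and depends definably on $p$. Whenever (2) holds, $Y(s,t)$ is bounded.

**Claim 1.** If $\Phi$ holds, there are $s$ and $y\in Y\cap\mathbb Z^h$ such that every $Z(s,t)$ has an integer point with first block $y$.

*Proof of Claim.* Take a witness $s\ge s_0$. The projections of $Z(s,t)\cap\mathbb Z^m$ onto $y$ are non-empty, non-increasing in $t$, and finite for large $t$. So they have a common element. ⋄

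**Claim 2.** If the interior of $Y$ in $\mathbb R^h$ contains an integer point $y$, then $\Phi$ holds.

*Proof of Claim.* Choose a simplex $\Delta$ with vertices in $Y$ and $y\in\operatorname{int}\Delta$. There is $s\ge s_0$ with $\Delta\subseteq Y(s,t)$ for all $t$. It suffices to find an integer point in $Z:=Z(s,t)$ for each $t$ satisfying (2). This is immediate if $h=m$, so let $h<m$.

The set $Z$ is full-dimensional, and $y$ is interior to its projection. By [18, Theorem 6.6], the slice $Z_y:=\{z'\mid(y,z')\in Z\}$ has non-empty interior. Suppose it has no integer point. By Lemma 5, $|w'z'|$ is bounded on $Z_y$ for some non-zero $w'\in\mathbb Z^{m-h}$.

Lift the vertices of $\Delta$ to obtain a polytope $\widetilde\Delta\subseteq Z$ that projects onto $\Delta$. Since $Y(s,t)$ is bounded, there is $\varepsilon>0$ with $y-\varepsilon(\bar y-y)\in\Delta$ for all $\bar y\in Y(s,t)$. Given $\bar z\in Z$ with first block $\bar y$, choose $\tilde z\in\widetilde\Delta$ with first block $y-\varepsilon(\bar y-y)$. Then
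$$\frac{\varepsilon\bar z+\tilde z}{1+\varepsilon}$$
lies in $Z$ and has first block $y$. As $\widetilde\Delta$ is bounded, $|(0,w')\bar z|$ is bounded independently of $\bar z$. So $(0,w')\in B$, contradicting (3). ⋄

At least one of the following holds:

- (a) $\operatorname{int}Y$ contains a point $y\in\mathbb Z^h$;
- (b) $h\ge1$ and $\operatorname{aff}Y\neq\mathbb R^h$;
- (c) $|wy|\le b$ on $Y$, for some non-zero $w\in\mathbb Z^h$ and some $b\in\mathbb N$.

For $h\ge1$ this is Lemma 5. For $h=0$, (2) shows that $Y=\mathbb R^0$, so (a) holds.

Under (a), $\Phi$ is true by Claim 2. Under (b), take a rational hyperplane of $\mathbb R^h$ containing $\operatorname{aff}Y\cap\mathbb Q^h$. Under (c), take the hyperplanes $wy=i$ for $i=-b,\dots,b$. In both cases the chosen hyperplanes cover $Y\cap\mathbb Z^h$. If $H_1,\dots,H_r$ are their preimages in $\mathbb R^m$, Claim 1 gives
$$\Phi\iff\Phi_{H_1}\vee\dots\vee\Phi_{H_r}.$$

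*Decidability.* Let $p\in\mathbb D^k$. Quantifier elimination and Lemma 4 let us carry out Case 1, find the coordinates (3), and test and carry out (b). If (b) fails, we enumerate candidates $y$ for (a) and $(w,b)$ for (c) in parallel. Each is checked by quantifier elimination, and one eventually succeeds. The remaining properties $\Phi_H$ are decided recursively.

*Imitation.* Let $(p^j)$ imitate $p$. The reduction at $p$ was justified by finitely many facts. Each is either a definable condition on $p$, with $y,w,b$ fixed, or a description of the rational points of $E$, $B$ or $\operatorname{aff}Y$. By (I1) and Lemma 4, all these facts hold at $p^j$ for large $j$. So the same reduction, with the same coordinates and hyperplanes, is valid at $p^j$. Since each $\Phi_H$ is tame, $\Phi(p^j)\Leftrightarrow\Phi(p)$ for large $j$. □

### 3.4 The Algorithm

Fix a mixed-integer convex model of $A\subseteq\mathbb R^d$. Below, the parameter $p$ lists all vectors that occur in a statement, and a subspace $M$ is specified by spanning vectors.

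**Lemma 6.** *The following properties are tame, uniformly in the model:*

1. *$\xi\in K^\circ$;*
2. *$\rho\in\Lambda_M$;*
3. *$\xi\in K^\circ$ and (G3) holds;*
4. *$\xi,\eta\in M^\perp$, and $\rho\eta\le0$ for all $\rho\in\Lambda_M$ with $\rho\xi=0$.*

*Proof.* Let $U(p,s,t)\subseteq\mathbb R^d$ be a definable family of convex sets, non-decreasing in $s\ge1$ and non-increasing in $t\ge1$. Consider
$$\exists s\ \forall t\quad A\cap U(p,s,t)\neq\emptyset. \tag{4}$$
By monotonicity in $t$, (4) holds exactly when it holds for one of the $N$ pieces of $A$. For the $i$-th piece, it is the property in Proposition 3 for the convex sets
$$Z(p,s,t)=\{z\mid (a,z)\in Q_i\text{ for some }a\in U(p,s,t)\}.$$
So (4) is tame. Each family $U$ below is convex and has the required monotonicity for all $p$.

Property 1 is the negation of (4) for $U=\{a\mid a\xi>0\}$.

Property 2 says that $\rho$ is a unit vector in $M^\perp$ and that (4) holds for
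$$U=\{a\mid \rho a>(1-1/t)\|\pi_Ma\|\}.$$

Property 3 is the conjunction of property 1 and (4) for
$$U=\{a\mid a\xi\le0,\ a\eta+t\,a\xi>0\}.$$

For property 4, let $\xi,\eta\in M^\perp$ and take
$$U=\{a\mid t|a\xi|<a\eta,\ \ \|\pi_Ma\|\le s\,a\eta\}.$$
We show that (4) holds exactly when some $\rho\in\Lambda_M$ has $\rho\xi=0<\rho\eta$. Given such a $\rho$, fix $s>\max\{1,1/(\rho\eta)\}$. For each $t$, any $a\in A$ whose normalized projection is close enough to $\rho$ lies in $U$. Conversely, (4) gives normalized projections $\rho^t$ with $\rho^t\eta\ge1/s$ and $|\rho^t\xi|\le\|\eta\|/t$. Any limit point as $t\to\infty$ is a suitable $\rho$. □

**Proposition 4.** *Given a mixed-integer convex model of $A\subseteq\mathbb R^d$, one can compute a basis of $L$ and decide whether $K$ is polyhedral. If it is, one obtains generators and defining inequalities of $K$. Otherwise one obtains a grazing pair. All outputs have coordinates in $\mathbb D$.*

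*Proof.* To find $L$, search for a list consisting of:

- a reducing sequence $u^1,\dots,u^k$;
- for each $i$, finitely many elements of $\Lambda_{M_{i-1}}$ whose conical hull contains $-u^i$;
- finitely many elements of $K^\circ$ that span $M_k^\perp$.

For any such list, Lemma 2 gives $M_k\subseteq L=(K^\circ)^\perp\subseteq M_k$. By Lemma 2 and $\operatorname{span}K^\circ=L^\perp$, a real list exists. For fixed lengths, being such a list is tame by Lemma 6. So one exists over $\mathbb D$ by Proposition 2. We find it by enumerating all finite lists over $\mathbb D$ and testing each.

With $L$ known, search in parallel for:

- (P) finite sets $R\subseteq\Lambda_L$ and $\Xi\subseteq K^\circ$ with $L+\operatorname{cone}R=\{a\mid a\xi\le0\text{ for all }\xi\in\Xi\}$;
- (N) a grazing pair.

In (P), the left side is contained in $K$ and the right side contains $K$, so equality describes $K$. Conversely, Lemma 2 shows that real sets as in (P) exist whenever $K$ is polyhedral. By Proposition 1, a real pair as in (N) exists exactly when $K$ is not polyhedral.

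For fixed sizes of $R$ and $\Xi$, both conditions are tame by Lemma 6. By Proposition 2, exactly one of the two searches over $\mathbb D$ succeeds. □

*Proof (of Theorem 2).* Add $e$ to $A$ and apply Proposition 4. By Lemma 1, this decides emptiness and polyhedrality of $\mathcal F(A)$ and gives the stated outputs. It remains to decide finite generation of a polyhedral closure. Note that intersecting $A$ with a definable convex set gives a set with a computable model.

Suppose $\mathcal F(A)\neq\emptyset$. By Lemma 1 we must decide whether $\operatorname{cone}A=K$. This is equivalent to
$$\operatorname{cl}\operatorname{cone}(A\cap G)=G\quad\text{for every non-empty face }G\text{ of }K. \tag{5}$$
Indeed, a positive combination of elements of $K$ lies in $G$ only if all its terms do, which gives necessity. Conversely, a dense convex subset of $G$ contains the relative interior of $G$, and these relative interiors cover $K$. Proposition 4 decides each of the finitely many conditions (5).

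Suppose $\mathcal F(A)=\emptyset$. We must decide whether $-e\in\operatorname{cone}A$. Use Proposition 4 to compute
$$V_0:=\mathbb R^d,\qquad V_{i+1}:=\operatorname{lin}\operatorname{cl}\operatorname{cone}(A\cap V_i)\subseteq V_i,$$
until the sequence stabilizes at a subspace $V$. The convex cone $\operatorname{cone}(A\cap V)$ is dense in $V$, so it equals $V$. On the other hand, if a positive combination of elements of $A$ is zero, then by induction all those elements lie in every $V_i$. Since $e\in A$, we conclude that $-e\in\operatorname{cone}A$ exactly when $e\in V$. □

**Remark.** Convexity cannot be dropped, even for $n=2$. For an integer polynomial $g$, take
$$Q_1=\{(\alpha,\beta,z)\mid\|\alpha\|=\beta=1,\ g(z)=0\}.$$
The closure is the unit disk if $g$ has an integer zero, and $\mathbb R^2$ otherwise. So polyhedrality for general semialgebraic models is undecidable, by the unsolvability of Hilbert's tenth problem [15].

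## 4 Chvátal-Gomory Closure and Mixed-Integer Hull

For a non-empty convex set $S$, we have $S^{CG}=\mathcal F(A_S)$, where
$$A_S:=\{(c,\delta)\in\mathbb Z^{n+1}\mid\sigma_S(c)<\delta+1\}\ni e.$$

*Proof (of Theorem 3).* The condition $\sigma_S(c)<\delta+1$ defines a convex definable subset of $\mathbb R^{n+1}$. So $A_S$ has a model, and Theorem 2 applies.

The set $A=X\times\{-1\}$ also has a model. Its cone satisfies
$$K=\operatorname{cl}\operatorname{cone}\big((\operatorname{cl}\operatorname{conv}X)\times\{-1\}\big),\qquad \operatorname{cl}\operatorname{conv}X=\{x\mid(x,-1)\in K\}.$$
Thus $\operatorname{cl}\operatorname{conv}X$ is polyhedral exactly when $K$ is, and Proposition 4 applies.

Finally, $\operatorname{conv}X$ is a polyhedron exactly when $P:=\operatorname{cl}\operatorname{conv}X$ is a polyhedron and $\operatorname{conv}X=P$. As in (5), the last equality holds exactly when $\operatorname{cl}\operatorname{conv}(X\cap G)=G$ for every non-empty face $G$ of $P$. The previous paragraph, applied to $X\cap G$, decides this. □

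The next proof ends by lifting a cut from a face through Diophantine approximation, a technique from [3, 5].

*Proof (of Theorem 4).* Let $J=v+\mathbb R_+r$ be the edge. Since $P^{CG}$ is full-dimensional, $L=\{0\}$. We show that $\xi=(r,0)$ and $\eta=(v,-1)$ form a grazing pair for $A_P$.

(G1) If $\sigma_P(c)<\infty$, then $cr\le0$.

(G2) A limit cut is either a normalized element of $A_P$, or a limit of normalizations of elements whose norms tend to infinity. Since elements of $A_P$ are violated by less than $1$ on $P$, a limit of the second kind is valid for $P$. In particular it holds at $v$. Now let $(c,\delta)\in A_P$ with $cr=0$. Then $cx=cv$ on $J$. Integer points come arbitrarily close to $J$, so $cv\in\mathbb Z$. From $cv\le\sigma_P(c)<\delta+1$ we get $cv\le\delta$.

(G3) Fix $t$, and consider the open set
$$O:=\{y\in\mathbb R^2\mid y_1<1,\ y_2<0,\ y_1+ty_2>0\}.$$

**Claim.** Some $a\in\mathbb Z^{n+1}$ satisfies $(a\eta,a\xi)\in O$.

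*Proof of Claim.* If $r$ were a multiple of a rational vector, the image of $J$ in $\mathbb R^n/\mathbb Z^n$ would be compact, and $J$ would contain an integer point. So it is not, and $\{cr\mid c\in\mathbb Z^n\}$ is dense in $\mathbb R$.

Let $\Gamma:=\operatorname{cl}\{(a\eta,a\xi)\mid a\in\mathbb Z^{n+1}\}$. It suffices to show that $\Gamma$ meets $O$. This closed subgroup of $\mathbb R^2$ contains $(1,0)$ and has dense second projection. So it is not discrete, and it contains a line through $0$. If that line is horizontal, then $\Gamma=\mathbb R^2$. In either case, $\Gamma$ contains a line $\mathbb R(\mu,-1)$. Hence
$$\Gamma=\{y\mid y_1+\mu y_2\in\Gamma_0\}$$
for a group $\Gamma_0$ with $\mathbb Z\subseteq\Gamma_0\subseteq\mathbb R$.

If $\Gamma_0$ contains some $u\in(0,1)$, then $(u+\mu\varepsilon,-\varepsilon)\in\Gamma\cap O$ for small $\varepsilon>0$. Otherwise $\Gamma_0=\mathbb Z$, so $c(v+\mu r)\in\mathbb Z$ for all $c\in\mathbb Z^n$. Then $v+\mu r$ is an integer point, which forces $\mu<0$. Now $(1+\mu\varepsilon,-\varepsilon)\in\Gamma\cap O$ for small $\varepsilon>0$. ⋄

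Let $b\in\mathbb R^{n+1}$ be a valid inequality for $P$ that defines the face $J$. By Dirichlet's approximation theorem, there are integers $N_i\to\infty$ and vectors $b^i\in\mathbb Z^{n+1}$ with $b^i-N_ib\to0$. Put $a^i:=a+b^i$.

Since $b\xi=b\eta=0$, we have $(a^i\eta,a^i\xi)\in O$ for large $i$. For every other vertex $v'$ of $P$, we have $a^i(v',-1)\to-\infty$. For every other extreme recession direction $r'$, we have $a^i(r',0)\to-\infty$. So for large $i$,
$$\sup_{x\in P}a^i(x,-1)=a^i\eta<1.$$
Thus $a^i\in A_P$ and $a^i(\eta+t\xi)>0$. This proves (G3), and Theorem 1 completes the proof. □

Rational polyhedra give outcome 1 of Theorem 2. The other two outcomes also occur for CG closures of polyhedra.

**Example 1.** Let $P=\{x\in\mathbb R^2\mid x_1\ge\frac12,\ x_2\le\sqrt2\,x_1\}$. Its integer hull is full-dimensional, and its irrational edge satisfies the hypothesis of Theorem 4. So $P^{CG}$ is not polyhedral.

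By (G3), the whole irrational edge is cut off, and the CG cut $x_1\ge1$ removes the other edge. Thus $P^{CG}$ does not meet the boundary of $P$. This shows that the boundary condition in [22, Theorem 4] does not by itself imply polyhedrality for unbounded sets.

**Example 2.** Let $P=\{x\in\mathbb R^3\mid x_1,x_2\ge-\frac12,\ x_3\le\sqrt2\,(x_1+x_2+1)\}$. Then
$$P^{CG}=\{x\mid x_1,x_2\ge0,\ x_3\le\sqrt2\,(x_1+x_2+1)\}.$$

Indeed, $\sigma_P(c)$ is finite exactly for $c=(-k_1,-k_2,k)$ with $k_1,k_2\ge\sqrt2\,k\ge0$, and there it equals $(k_1+k_2)/2$. Rational vectors are dense in this cone, so $P^{CG}\subseteq P$. Together with the CG cuts $x_1,x_2\ge0$, this gives "$\subseteq$".

The right side equals $v+\operatorname{rec}P$ with $v=(0,0,\sqrt2)$. For every integer $c$ as above,
$$cv=\sqrt2\,k\le\min\{k_1,k_2\}\le\lfloor(k_1+k_2)/2\rfloor,$$
which gives "$\supseteq$". The closure is a polyhedron with an irrational vertex, so it is not finitely generated.

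## 5 Epilogue

For families with a mixed-integer convex model, the finiteness condition of [22] can be decided by one algorithm, and its failure is witnessed by two vectors over the field $\mathbb D$ of the data. The algorithm relies on enumeration, and we prove no bound on its running time. Bounding the degrees and heights of its certificates is a natural next problem. Also, the natural descriptions of split cuts and aggregation cuts are not convex models. Theorem 1 applies to those closures when they are non-empty, but we make no decidability claim for them.
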